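# The Curvature of the Feasible Set Determines the Regret in Linear Bandits and Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which feasible sets allow fast rates when the learner has only bandit feedback and does not know the set. Our setting is the episodic linear Markov decision process (MDP), which is online linear optimization over the convex set of expected feature vectors. With gradient feedback, Tsuchiya and Ito showed that a sphere enclosing the set at the optimum gives logarithmic regret. We replace the sphere by an ellipsoid that describes the information available from near-optimal play. This assigns a number $\rho_T$ to each instance. We prove that $\rho_T$ is the local minimax regret of every instance, up to factors polynomial in the dimension $d$, the horizon $H$, and $\ln T$. One polynomial-time algorithm attains it, with no gap, margin, or coverage assumption. We then show that the required curvature is typical. For any state space and finite action set, $\rho_T$ is bounded in $T$ for almost every reward vector. After independent random offsets of width $\sigma$ are added to the rewards of the actions, its expectation is $\mathrm{poly}(d,H,\ln T)/\sigma$. In both cases the regret is polylogarithmic in $T$.

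## 1 Introduction

In stochastic online linear optimization, a learner repeatedly picks a point $x_t$ in a convex set $K$ and earns $\langle\theta,x_t\rangle$ in expectation, where $\theta$ is unknown. The worst-case regret over $T$ rounds has order $\sqrt T$, and curvature of $K$ can reduce it to $\ln T$ [15]. Tsuchiya and Ito [22] proved that curvature is needed only at the optimum $x_\star$. It suffices that $K$ is *sphere-enclosed* there, which amounts to

$$\|x-x_\star\|^2\le\rho\,\langle\theta,x_\star-x\rangle\quad\text{for all }x\in K.\tag{1}$$

They left open both a lower bound for general sets and an extension beyond the Euclidean norm.

Curved feasible sets arise naturally in contextual bandits and reinforcement learning. There $K$ is the set of expected feature vectors of all policies, and averaging over a continuum of states can curve it even when there are only two actions.

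The existing theory does not reach these problems, for three reasons. First, the learner observes only its own rewards, and then (1) is insufficient: linear bandits on the sphere have regret $\Omega(\sqrt T)$ [21]. Second, $K$ depends on the unknown dynamics. Third, the standard logarithmic bounds for linear MDPs [11, 19, 28] need a positive minimum gap between actions. With continuous action values on a connected state space, this gap vanishes once the set of best actions changes from one state to another.

| Reference | Setting | Condition | Regret |
|---|---|---|---|
| [22] | gradient feedback | (1) | $O(\rho\ln T)$ |
| [16] | linear MDP | none | $\tilde O(\sqrt{d^3H^4T})$ |
| [11] | linear MDP | minimum gap $\Delta_{\min}$ | $\tilde O(d^3H^5/\Delta_{\min})$ |
| **Theorem 6** | linear MDP | $\rho_T\ge2$ | $\Omega(\rho_T/(dH))$, locally |
| **Theorem 7** | linear MDP | none | $\mathrm{poly}(d,H,\ln T)\,\rho_T$ |
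| **Theorem 11** | linear MDP | almost every reward | $O(\ln^6T)$ |
| **Theorem 12** | linear MDP | random offsets | $\mathrm{poly}(d,H,\ln T)/\sigma$ |

*Table 1: Regret over $T$ episodes. The constant in Theorem 11 depends on the instance.*

**Contributions of this paper.** We measure the curvature at $x_\star$ in a norm determined by the feedback. The resulting notion, *ellipsoid-enclosedness*, defines a number $\rho_T$ between $1$ and $H\sqrt{8dT}$.

**Theorem 1** (informal version of Theorems 6 and 7). *One polynomial-time algorithm has regret at most $\mathrm{poly}(d,H,\ln T)\,\rho_T$ on every linear MDP. Conversely, each instance with $\rho_T\ge2$ has two reward perturbations such that every algorithm has regret $\Omega(\rho_T/(dH))$ on one of the three instances.*

The lower bound holds even if the transitions are known, while the algorithm does not know them. Learning the feasible set therefore costs only a polynomial factor, instance by instance.

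**Theorem 2** (informal version of Theorems 11 and 12). *For any linear dynamics with finitely many actions, $\sup_T\rho_T<\infty$ for almost every reward vector. Under random reward offsets of width $\sigma$, $\mathbb E\rho_T\le\mathrm{poly}(d,H,\ln T)/\sigma$.*

Table 1 compares the bounds. Appendix A discusses the closest work on instance-optimality and credits the techniques that we use.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$. Throughout, $\iota=\ln(4dHT)$ and $\delta=e^{-3\iota}$. Constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1 Linear MDPs

Let $\mathcal S$ be a measurable state space and $[A]$ a finite action set. A feature map $\phi:\mathcal S\times[A]\to\mathbb R^d$ with $\|\phi\|\le1$ is known. At step $h\in[H]$, the mean reward and the transition law are

$$r_h(s,a)=\langle\theta_h,\phi(s,a)\rangle,\qquad P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,$$

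for an unknown vector $\theta_h$ and an unknown vector of signed measures $\mu_h$ [16]. In particular, $\phi\ne0$. We assume

$$|r_h|\le1,\qquad\|\theta_h\|\le2\sqrt d,\qquad\Big\|\int f\,d\mu_h\Big\|\le2\sqrt d\,\|f\|_\infty.$$

A policy is a finite mixture of deterministic Markov policies. In episode $t\in[T]$, the learner selects a policy $\pi_t$ and runs it from a state drawn independently from a fixed unknown law. It observes the states, and the rewards with conditionally 1-sub-Gaussian noise. The case $H=1$ is the linear contextual bandit. With a single state it is the linear bandit.

Write $\phi_h=\phi(s_h,a_h)$ and $\theta=(\theta_h)_h\in\mathbb R^{dH}$, and define

$$x^\pi=(\mathbb E_\pi\phi_h)_{h\in[H]},\qquad\Sigma^\pi=\operatorname{diag}\big(\mathbb E_\pi\phi_h\phi_h^\top\big)_{h\in[H]}.$$

The feasible set $K=\{x^\pi\}$ is convex, and the value of $\pi$ is $\langle\theta,x^\pi\rangle$. Let $\pi^\star$ be greedy for the optimal action values $Q^\star$, with ties broken by the smallest index, and let $x_\star=x^{\pi^\star}$. The suboptimality of a policy and the regret are

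$$\Delta(\pi)=\langle\theta,x_\star-x^\pi\rangle\in[0,2H],\qquad\mathsf R_T=\mathbb E\sum_{t=1}^T\Delta(\pi_t).$$

For functions $g=(g_h)_h$ on state-action pairs, we put $g(\pi)=\mathbb E_\pi\sum_hg_h(s_h,a_h)$.

Fix a policy $\bar\pi$ for which $\Sigma^{\bar\pi}$ has maximal rank. By mixing, its range $\mathcal R$ contains $K$ and the range of every $\Sigma^\pi$. Let $\lambda_+$ be its smallest positive eigenvalue.

### 2.2 Sphere-enclosedness and ellipsoid-enclosedness

Let $\Pi(\eta)=\{\pi:\Delta(\pi)\le\eta\}$. Let $\Gamma_t^\pi=t\Sigma^\pi+I/T$, the slightly regularized information from $t$ episodes of $\pi$.

**Definition 3** (ellipsoid-enclosed instances). An instance is *$(\rho,T)$-ellipsoid-enclosed* if for each $t\in[T]$, with $\eta=\rho/t$, there is a witness $\pi^\circ\in\Pi(\eta)$ such that

$$\|x^\pi-x_\star\|_{(\Gamma_t^{\pi^\circ})^{-1}}\le\eta\quad\text{for all }\pi\in\Pi(\eta).$$

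We let $\rho_T$ be the infimum of all such $\rho\ge1$.

Thus the cap of $K$ of height $\rho/t$ must fit in an ellipsoid whose shape can be bought with $t$ episodes and total regret $\rho$. Under gradient feedback the information would be $tI$. The condition would then read $\|x-x_\star\|^2\le\rho\eta$ on the cap of height $\eta$, which is (1) at these scales.

Mixing an arbitrary policy with $\pi^\star$ shows that a witness satisfies

$$\|x^\pi-x_\star\|_{(\Gamma_t^{\pi^\circ})^{-1}}\le\max\{\eta,\Delta(\pi)\}\quad\text{for all }\pi.\tag{2}$$

Hence the instance is $(\rho,T)$-ellipsoid-enclosed for every $\rho>\rho_T$. For smaller $\rho$, there is a direction that matters for the decision and that no cheap policy reveals.

**Lemma 4.** *Let $1\le\rho<\rho_T$. There are $t\in[T]$, $v\in\mathcal R$ with $\|v\|^2\le T$, and $\pi'\in\Pi(\eta)$, where $\eta=\rho/t$, such that*

$$\langle v,x^{\pi'}-x_\star\rangle>\eta,\qquad v^\top\Sigma^\pi v\le2dH\max\Big\{\frac1t,\frac{\Delta(\pi)}\rho\Big\}\quad\text{for all }\pi.\tag{3}$$

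*Moreover, $\rho^2<8dH^2t$. In particular, $\rho_T\le H\sqrt{8dT}$.*

*Proof.* Take $t$ at which Definition 3 fails. Let $\bar\Gamma$ maximize $\ln\det$ over the closure of the bounded convex set $\{\Gamma^\pi_t:\pi\in\Pi(\eta)\}$. First-order optimality gives $\operatorname{tr}(\bar\Gamma^{-1}\Gamma_t^\pi)\le dH$ on this set, as in [17]. Choose a member $\Gamma\succeq\bar\Gamma/2$ of the set. Then $\Gamma_t^\pi\preceq2dH\,\Gamma$ for all $\pi\in\Pi(\eta)$.

Since the policy behind $\Gamma$ is not a witness, some $\pi'\in\Pi(\eta)$ has $\|y\|_{\Gamma^{-1}}>\eta$ for $y=x^{\pi'}-x_\star$. Put $v=\Gamma^{-1}y/\|y\|_{\Gamma^{-1}}$. Then $v\in\mathcal R$ and $\|v\|_\Gamma=1$. This gives $\|v\|^2\le T$, and (3) for $\pi\in\Pi(\eta)$. For any other $\pi$, apply this to the mixture of $\pi$ and $\pi^\star$ with weight $\eta/\Delta(\pi)$ on $\pi$.

Finally, $\langle v,x^\pi\rangle^2\le Hv^\top\Sigma^\pi v$. Using this for $\pi'$ and $\pi^\star$ gives $\eta<2\sqrt{2dH^2/t}$. ∎

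### 2.3 Concentration and potential inequalities

Let $X_i\le1$ be martingale differences and fix $a\in(0,1]$. The inequality $e^x\le1+x+x^2$ for $x\le1$ and Ville's inequality give, with probability at least $1-p$ and for all $n$,

$$\sum_{i\le n}X_i\le a\sum_{i\le n}\mathbb E_{i-1}X_i^2+\frac{\ln(1/p)}a.\tag{4}$$

Taking $a=1/2$, any adapted sequence $Y_i\in[0,L]$ satisfies, with probability at least $1-p$ and for all $n$,

$$\Big|\sum_{i\le n}(Y_i-\mathbb E_{i-1}Y_i)\Big|\le\frac12\sum_{i\le n}\mathbb E_{i-1}Y_i+2L\ln\frac2p.\tag{5}$$

We use two results of [1]. Let $\|y_i\|\le1$ and $\Lambda_i=I+\sum_{j<i}y_jy_j^\top$. First, $\sum_{i\le n}\|y_i\|^2_{\Lambda_i^{-1}}\le2d\ln(1+n)$. Second, suppose that the $y_i$ are predictable, with responses $\langle w,y_i\rangle$ plus conditionally $L$-sub-Gaussian noise. Then, with probability at least $1-p$ and for all $n$, the ridge estimate from $n$ samples satisfies

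$$\|\hat w-w\|_{\Lambda_{n+1}}\le L\sqrt{d\ln(1+n)+2\ln(1/p)}+\|w\|.\tag{6}$$

We also need an $\ell_1$ version of the potential bound, based on online Lewis weights [26].

**Lemma 5.** *For nonzero $y_1,\dots,y_n\in\mathbb R^D$, define $M_1=I$, $\omega_i=\|y_i\|_{M_i^{-1}}$, and $M_{i+1}=M_i+y_iy_i^\top/\omega_i$. Let $Y=\sum_i\|y_i\|$. Then:*

*(a) $\sqrt{\operatorname{tr}M_{n+1}}\le\sqrt D+Y$ and $\sum_i\min\{1,\omega_i\}\le2\ln\det M_{n+1}\le4D\ln(1+Y)$.*

*(b) $\|f\|_{M_j}\le\|f\|+\sum_{i<j}|\langle f,y_i\rangle|$ for all $f$ and $j$.*

*Proof.* Step $i$ raises the trace by $\|y_i\|^2/\omega_i\le\|y_i\|\sqrt{\operatorname{tr}M_i}$ and multiplies the determinant by $1+\omega_i$. Together with $\det M\le(\operatorname{tr}M/D)^D$, this gives (a). For (b), Cauchy–Schwarz gives $\|f\|^2_{M_{i+1}}\le\|f\|_{M_i}^2+\|f\|_{M_i}|\langle f,y_i\rangle|$. ∎

## 3 Regret lower bounds

An algorithm designed for a single instance has no regret on it. We therefore use a local minimax benchmark in the spirit of [29]: the algorithm must also do well on a few alternatives.

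**Theorem 6.** *Consider any instance with independent standard Gaussian reward noise and $\rho_T\ge2$. There is $u\in\mathbb R^{dH}$ with $\|u\|^2\le128d^2H^3/(\lambda_+\rho_T)$ such that every algorithm satisfies*

$$\max\{\mathsf R_T(\theta),\ \mathsf R_T(\theta+u),\ \mathsf R_T(\theta-u)\}\ge\frac{\rho_T}{1024\,dH}.$$

*This holds even if the algorithm is given $\theta$, $u$, the transitions, and the initial law.*

If $\rho_T\to\infty$, the alternatives converge to $\theta$. So if $\theta$ satisfies the normalization of Section 2.1 with slack, the alternatives satisfy it too once $\rho_T$ exceeds a constant independent of $T$. Below that constant they may violate it.

*Proof.* Apply Lemma 4 with $\rho=\rho_T/2$ and put $u=2v$. The bound on $\|u\|$ follows from (3) for $\bar\pi$, using $\Delta(\bar\pi)\le2H$ and $1/t\le8dH^2/\rho$.

Let $\Delta_\pm$ denote suboptimality under $\theta\pm u$. Every policy $\pi$ satisfies

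$$\begin{aligned}\Delta_+(\pi)+\Delta_-(\pi)&\ge\langle\theta+u,x^{\pi'}-x^\pi\rangle+\langle\theta-u,x_\star-x^\pi\rangle\\&=\langle u,x^{\pi'}-x_\star\rangle-\Delta(\pi')+2\Delta(\pi)\ \ge\ \eta.\end{aligned}\tag{7}$$

We may assume $\mathsf R_T(\theta)\le\rho/(64dH)$. Let $n=\lceil t/(64dH)\rceil\le T$. By the chain rule and (3), the laws of the first $n-1$ episodes satisfy

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta\pm u})=\frac12\mathbb E_\theta\sum_{i<n}u^\top\Sigma^{\pi_i}u\le4dH\Big(\frac{n-1}t+\frac{\mathsf R_T(\theta)}\rho\Big)\le\frac18.$$

By Pinsker's inequality, both total variation distances are at most $1/4$. With (7), this gives for each $i\le n$

$$\mathbb P_{\theta+u}\big(\Delta_+(\pi_i)\ge\eta/2\big)+\mathbb P_{\theta-u}\big(\Delta_-(\pi_i)\ge\eta/2\big)\ge\frac12.$$

Hence $\mathsf R_T(\theta+u)+\mathsf R_T(\theta-u)\ge n\eta/4\ge\rho/(256dH)$. ∎

## 4 Regret upper bounds

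### 4.1 Matching regret upper bound for every instance

**Theorem 7.** *Algorithm 1 takes only $\phi$, $H$, and $T$ as input and runs in time polynomial in $d,H,A,T$. On every linear MDP,*

$$\mathsf R_T=O\big(d^8H^{10}\iota^6\,(\rho_T+H^2)\big).$$

The regret bound does not involve $A$ or $\lambda_+$. The algorithm has two components. The first collects nearly all the information that a given budget can buy. The second makes the regret observable, so that the budget can be found by doubling.

**Exploration at a price.** The following lemma is proved in Appendix B.

**Lemma 8.** *Fix $h\in[H]$ and known costs $g=(g_j)_{j\in[H]}$ with $\min_ag_j(s,a)=0$ for all $j,s$. There are a number $G=O(d^5H^3\iota^4)$, with $G\ge1$, and a polynomial-time procedure $\mathrm{Explore}(h,g)$ with the following property. Let $\pi_1,\dots,\pi_N$ be its first $N$ policies, and let $\Lambda$ be $I$ plus the sum of $\phi_h\phi_h^\top$ over these episodes. With probability at least $1-\delta$, for all $N\le T$,*

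$$\sum_{i\le N}g(\pi_i)\le G,\qquad\mathbb E_\pi\|\phi_h\|^2_{\Lambda^{-1}}\le\frac GN+g(\pi)\quad\text{for all }\pi.$$

**An ensemble of value functions.** Set $\beta=C_1H\sqrt{d\iota}$ and $\gamma=2\beta H\sqrt d$, where $C_1$ is a large constant, and let $B_h=2(H-h+1)$. Suppose that for each $h$ we have a separate data set of step-$h$ features, rewards $y$, and next states $s'$. Let $\Lambda_h=I+\sum\phi\phi^\top$ over this set. Call $(s,a)$ *known* at step $h$ if $\gamma\|\phi(s,a)\|_{\Lambda_h^{-1}}\le1$, and let $\chi_h$ be the indicator of the unknown pairs.

The ensemble has $2dH+1$ members $i$, each with a perturbation $v^i\in\mathbb R^{dH}$. We take $v^0=0$. Each other $v^i$ has one nonzero block $h$, equal to $\pm\beta H\sqrt d$ times a column of $\Lambda_h^{-1/2}$, with one member for each choice of block, column, and sign. Starting from $V^i_{H+1}=0$, define

$$\hat w^i_h=\Lambda_h^{-1}\sum\phi\,\big(y+V^i_{h+1}(s')\big),$$

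$$Q_h^i=\begin{cases}\langle\hat w_h^i+v_h^i,\phi\rangle\text{ clipped to }[-B_h,B_h]&\text{on known pairs},\\B_h&\text{on unknown pairs},\end{cases}$$

and $V_h^i(s)=\max_aQ^i_h(s,a)$. The estimated gaps $c^i$ and the *monitor* $m$ are

$$c_h^i(s,a)=V_h^i(s)-Q_h^i(s,a),\qquad m_h=\sum_ic_h^i+4H\chi_h.$$

The sum of the monitor over an episode lies in $[0,16dH^3]$. In the *trivial* ensemble, every pair is declared unknown.

> **Algorithm 1.** Let $S=2400H\gamma^2$ and $W=C_2dH^2GS\iota$, where $C_2$ is a large constant. Run the following *stage* for $\lambda=4H^2,8H^2,16H^2,\dots$, stopping after $T$ episodes in total.
>
> 1. Start with the trivial ensemble and a counter equal to zero.
> 2. For $n=1,2,4,\dots$, run one *phase*. For $h=H,\dots,1$, run $\mathrm{Explore}(h,c^0/(S\lambda))$ for $\lceil GSn\rceil$ episodes, and use these episodes to build step $h$ of a new ensemble. At the end of the phase, the new ensemble replaces the current one.
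> 3. After every episode, add $\sum_hm_h(s_h,a_h)$ for the current ensemble to the counter. End the stage as soon as the counter exceeds $W\lambda$.

Each $V^i_{h+1}$ is bounded by $2H$ and is fixed before the data for step $h$ are collected. By (6), each regression therefore satisfies, with probability at least $1-\delta$,

$$\|e_h^i\|_{\Lambda_h}\le\beta,\qquad\text{where }e_h^i=\hat w_h^i-\theta_h-\int V^i_{h+1}\,d\mu_h.\tag{8}$$

Let $\mathcal E$ be the event that (8) holds for every regression, Lemma 8 holds for every run, and (5) holds with $p=\delta$ for the counter of every stage. There are $O(dHT)$ such statements, so the complement of $\mathcal E$ contributes $O(1)$ to the regret. We work on $\mathcal E$ from now on.

Put $u^i=v^i+e^i$, so that $\|u^i_h\|_{\Lambda_h}\le\gamma$. We have $|r_h+P_hV^i_{h+1}|\le B_h-1$ everywhere and $|\langle u_h^i,\phi\rangle|\le1$ on known pairs. Hence the clipping is inactive, and $r^i_h:=Q^i_h-P_hV^i_{h+1}$ satisfies

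$$r_h^i-r_h=\langle u_h^i,\phi\rangle\ \text{ on known pairs},\qquad r_h^i-r_h\in[0,4H]\ \text{ on unknown pairs}.\tag{9}$$

Telescoping gives, for all $\pi$,

$$r^i(\pi)+c^i(\pi)=\mathbb EV^i_1(s_1).\tag{10}$$

Thus each member solves the MDP with the true transitions and the perturbed reward $r^i$.

**Lemma 9.** *Every ensemble satisfies $\Delta(\pi)\le m(\pi)$ for all $\pi$.*

*Proof.* For the trivial ensemble, $m(\pi)=4H^2\ge\Delta(\pi)$. Otherwise, take $y\in\mathbb R^{dH}$ and let $\ell=\max_h\|y_h\|_{\Lambda_h^{-1}}$. Some $i$ has $\langle v^i,y\rangle\ge\beta H\ell$, and every $i$ has $|\langle e^i,y\rangle|\le\beta H\ell$. So $\max_i\langle u^i,y\rangle\ge0$ for all $y$.

By separation, there is a probability vector $(p_i)$ with $\sum_ip_iu^i=0$. Then (9) gives $r\le\sum_ip_ir^i\le r+4H\chi$. By (10) and $c^i\ge0$,

$$r(\pi^\star)\le\sum_ip_ir^i(\pi^\star)\le\sum_ip_i\big(r^i(\pi)+c^i(\pi)\big)\le r(\pi)+m(\pi).\qquad∎$$

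Curvature enters through the next lemma. It shows that the estimated gaps are accurate up to constant factors, down to the scale $\lambda/n$.

**Lemma 10.** *Suppose that $T\ge S$ and $\lambda>\rho_T$. With $\eta=\lambda/n$, the ensemble used during phase $n$ satisfies, for all $i$ and $\pi$,*

$$c^i(\pi)\le2\Delta(\pi)+2\eta,\qquad\Delta(\pi)\le2c^i(\pi)+2\eta,\qquad4H\chi(\pi)\le\Delta(\pi)+2\eta.\tag{11}$$

*Proof.* For $n=1$, this follows from $c^i=0$ and $\eta\ge4H^2$. Suppose that (11) holds during a completed phase $n$; necessarily $n\le T$. Lemma 8 shows that the new matrices satisfy

$$\mathbb E_\pi\|\phi_h\|^2_{\Lambda_h^{-1}}\le\frac1{Sn}+\frac{2\Delta(\pi)+2\eta}{S\lambda}=\frac{3\eta+2\Delta(\pi)}{S\lambda}.\tag{12}$$

All symbols below refer to the new ensemble.

Let $\pi^\circ$ be a witness in Definition 3 for $\rho=\lambda$ and $t=n$. For this policy, (12) gives $n\,\mathbb E_{\pi^\circ}\phi_h\phi_h^\top\preceq5\Lambda_h/S$. Also $I/T\preceq\Lambda_h/S$. Therefore $\|u^i\|^2_{\Gamma_n^{\pi^\circ}}\le6H\gamma^2/S=1/400$, and (2) yields

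$$|\langle u^i,x^\pi-x_\star\rangle|\le\frac{\eta+\Delta(\pi)}{20}.\tag{13}$$

Let $k_h^i=r_h^i-r_h-\langle u_h^i,\phi\rangle$. By (9) and the definition of unknown pairs, both $|k_h^i|$ and $4H\chi_h$ are at most $5H\gamma^2\|\phi\|^2_{\Lambda_h^{-1}}$. Summing (12) over $h$ and using $\lambda\ge4H^2$ gives

$$\max\{|k^i(\pi)|,\ 4H\chi(\pi)\}\le\frac{\eta+\Delta(\pi)}{20}.\tag{14}$$

By (10), $c^i(\pi)-c^i(\pi^\star)=r^i(\pi^\star)-r^i(\pi)$. Hence (13) and (14) imply

$$|c^i(\pi)-c^i(\pi^\star)-\Delta(\pi)|\le0.1\,\Delta(\pi)+0.15\,\eta.$$

The greedy policy of $Q^i$ has $c^i(\pi)=0$, and substituting it gives $c^i(\pi^\star)\le0.15\eta$. Consequently, for all $\pi$,

$$0.9\,\Delta(\pi)-0.15\,\eta\le c^i(\pi)\le1.1\,\Delta(\pi)+0.3\,\eta.$$

Together with (14), this proves (11) with $\eta/2$ in place of $\eta$. ∎

*Proof of Theorem 7.* We have $S=O(d^2H^5\iota)$ and $W=O(d^8H^{10}\iota^6)$. If $T<S$, the bound follows from $\mathsf R_T\le2HT$, so assume $T\ge S$.

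In every stage, the counter is at most $W\lambda+16dH^3$. By Lemma 9 and (5), the episodes of the stage satisfy

$$\sum_t\Delta(\pi_t)\le\sum_tm(\pi_t)=O(W\lambda).\tag{15}$$

Now consider a stage with $\lambda>\rho_T$. In phase $n$, (11) gives

$$m(\pi)\le(2dH+2)\big(2\Delta(\pi)+2\eta\big)\le4dH\big(4c^0(\pi)+6\eta\big).$$

Each run of Explore has $\sum_tc^0(\pi_t)\le GS\lambda$ by Lemma 8, and its length times $\eta$ is at most $2GS\lambda$. There are $H$ runs per phase and at most $2\iota$ phases. Hence $\sum_tm(\pi_t)\le128dH^2GS\iota\lambda$ over the stage. By (5), the counter never exceeds $W\lambda$ if $C_2$ is large enough, so this stage is the last.

All stages therefore have $\lambda\le\max\{4H^2,2\rho_T\}$. Summing (15) over the doubling values of $\lambda$ proves the regret bound. Every function in the algorithm is stored through polynomially many vectors and matrices and is evaluated by enumerating the actions, which gives the running time. ∎

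### 4.2 Fast rates for almost every reward

If every action other than $\pi_h^\star(s)$ has gap at least $\Delta_{\min}$, then $\rho_T\le16dH^3/\Delta_{\min}$ (Appendix D). The next theorem shows that $\rho_T$ is bounded far more generally. Note that Definition 3 makes sense for every $\theta\in\mathbb R^{dH}$.

**Theorem 11.** *Fix the features, the transitions, and the initial law. For Lebesgue-almost every $\theta$, we have $\sup_T\rho_T<\infty$. Consequently, for almost every $\theta$ satisfying the normalization, Algorithm 1 has $\mathsf R_T=O(\ln^6T)$, with a constant depending on the instance.*

The proof is in Appendix C. It uses two properties that hold almost everywhere. The set $K$ is sphere-enclosed at $x_\star$, which handles the directions that the optimal policy observes for free. In the remaining directions $K$ has a corner, so constant accuracy suffices there. The second property uses the finiteness of the action set, and it fails for the linear bandit on a sphere.

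### 4.3 Fast rates under random offsets

The constant in Theorem 11 is not quantitative. A small perturbation gives a polynomial bound that is uniform over all dynamics.

Suppose that $A\ge2$ and that the indicator of each action is a linear function of $\phi$. This implies $A\le d$. It can always be arranged by appending $A$ coordinates to the features and rescaling. Consider rewards

$$r_h(s,a)=r_h^\circ(s,a)+z_{h,a},$$

where $r^\circ$ is an arbitrary linear reward and the $HA$ offsets $z_{h,a}$ are drawn once, before learning starts.

**Theorem 12.** *Suppose that each $z_{h,a}$ has conditional density at most $1/\sigma$ given the others, where $\sigma\le1$, and that the resulting instance satisfies the normalization almost surely. Then*

$$\mathbb E_z\rho_T=O\big(Ad^4H^3\iota^3/\sigma\big).$$

*In particular, Algorithm 1 has $\mathbb E_z\mathsf R_T\le\mathrm{poly}(d,H,\ln T)/\sigma$, without knowing $z$ or $\sigma$.*

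Random offsets make near-ties between actions rare. This alone is insufficient, because the near-ties could lie in feature directions that optimal actions never reveal. Both these directions and the distribution of visited states depend on the offsets. The following maximal inequality controls all directions and all state distributions at once.

**Lemma 13.** *Let $\mathcal F$ be a family of nondecreasing functions $\mathbb R\to[1,L]$ contained in a vector space of dimension $D$, and let $\kappa>0$. Call $z$ bad if*

$$F(z+\varepsilon)>(1+\kappa\varepsilon)F(z-\varepsilon)\quad\text{for some }F\in\mathcal F\text{ and }\varepsilon\in(0,1/\kappa].$$

*The bad points have outer measure at most $40D\ln(1+D^2L)/\kappa$.*

*Proof.* By Vitali's covering lemma [7], there are countably many disjoint intervals $I_j=[z_j-\varepsilon_j,z_j+\varepsilon_j]$, each with a violating function $F_j$, whose fivefold dilations cover the bad set. It suffices to bound $10\sum_j\varepsilon_j$ over any finite subfamily, which we order from left to right.

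Write $F(I)$ for the increment of $F$ over $I$. By monotonicity and $F_j\ge1$,

$$F_j(I_j)>\kappa\varepsilon_j\Big(1+\sum_{i<j}F_j(I_i)\Big).\tag{16}$$

Among the $F_j$, choose a basis $(F^k)$ of their span with maximal volume. By Cramer's rule, every $F_j$ has coefficients in $[-1,1]$ in this basis [4]. Let $f_j$ be its coefficient vector divided by $\sqrt D$, and let $y_i=\sqrt D\,(F^k(I_i))_k$. Then $\|f_j\|\le1$, $\langle f_j,y_i\rangle=F_j(I_i)\ge0$, $y_i\ne0$, and $\sum_i\|y_i\|\le D^2L$.

By Cauchy–Schwarz and Lemma 5(b), $F_j(I_j)\le\omega_j(1+\sum_{i<j}F_j(I_i))$. Comparing with (16) gives $\kappa\varepsilon_j\le\min\{1,\omega_j\}$. Lemma 5(a) finishes the proof. ∎

Appendix D derives Theorem 12 from this lemma.

## 5 Conclusion

Curvature at the optimum, measured against the information that near-optimal policies provide, determines the local minimax regret of every linear MDP up to a factor $\mathrm{poly}(d,H,\ln T)$. With finitely many actions, it gives polylogarithmic regret for almost every reward.

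The result has three limitations. The polynomial factors are large, and we have not optimized them. Optimality is meant in the local minimax sense of Theorem 6, so another algorithm can do better at a single instance, for example at one with exactly tied optimal actions. Finally, unlike [22], we treat only linear objectives in stochastic environments.

## A Additional related work

**Instance-optimal regret.** Pricing information by regret goes back at least to Graves and Lai [9]. Their program has been carried out for linear bandits [18], for finitely many contexts [10], and for general decision problems [5, 24]. These results concern the coefficient of $\ln T$ and are most informative when the optimal decision is separated by a gap. Definition 3 is a finite-horizon design problem of the same kind, which remains meaningful without gaps. It is also related to the decision-estimation coefficient [8] and to the design-based sample complexity of policy identification in linear MDPs [25].

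**Fast rates without gaps.** Duan and Wainwright [6] derive fast offline and online rates from stability conditions, which they connect to the curvature of the feature sets. Hu, Kallus, and Uehara [14] use margin conditions offline. Both give sufficient conditions. The benefit of optimal features that span the space was identified in [10, 19]. Smoothed analyses of contextual bandits such as [20] perturb the contexts, and [3] gives logarithmic Bayesian bounds for fixed action sets. Alexandrov's theorem appears in a discussion of curved sets under full information in [2].

**Techniques.** Lemma 8 combines uncertainty-weighted regression [12] with monotone, rarely updated value functions [13]. Covering the feature space with a low-regret learner follows [23], where exploration has no price. The ensemble is a deterministic relative of randomized value iteration [27], used here to certify the regret.

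## B Proof of Lemma 8

**The procedure.** Let $\phi_{i,j}=\phi(s_{i,j},a_{i,j})$ be the feature at step $j$ of episode $i$. For each $j<h$, maintain the matrix $M_j$ and the weights $\omega_{i,j}\le1$ of Lemma 5 for the sequence $(\phi_{i,j})_i$. For step $h$, maintain $\Lambda$. Let $b=CH^2d^4\iota^3$ for a large constant $C$.

The procedure keeps functions $Q_j$ for $j\le h$, initially equal to 1, and sets

$$V_j(s)=\max_a\{Q_j(s,a)-g_j(s,a)\}.$$

It plays a maximizing action at steps $j\le h$ and a zero-cost action afterwards.

An update takes place before the first episode, and whenever the determinant of one of the matrices has more than doubled since the last update. It sets $Q_h=\|\phi\|^2_{\Lambda^{-1}}$ and then, for $j=h-1,\dots,1$,

$$\hat w_j=M_j^{-1}\sum_i\frac{\phi_{i,j}V_{j+1}(s_{i,j+1})}{\omega_{i,j}},\qquad Q_j\leftarrow\min\Big\{Q_j,\ \big(\langle\hat w_j,\phi\rangle+b\|\phi\|_{M_j^{-1}}\big)_+\Big\}.$$

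The functions $Q_j$ and $V_j$ never increase. They take values in $[0,1]$, because a zero-cost action always exists. By Lemma 5(a) and $\det\Lambda\le(1+T)^d$, there are $O(Hd\iota)$ updates in $T$ episodes.

**Two concentration events.** Let $Y_i=\|\phi_{i,h}\|^2_{\Lambda^{-1}}+\sum_{j<h}\omega_{i,j}\in[0,H]$, with $\Lambda$ taken before episode $i$. The two potential bounds give $\sum_{i\le T}Y_i=O(Hd\iota)$. Let $\mathbb E_{i,j}$ condition on the history through $(s_{i,j},a_{i,j})$, and let $\mathbb E_{i,0}$ condition on the history before episode $i$. By (5), with probability at least $1-\delta/2$,

$$\sum_{i\le T}\mathbb E_{i,j}Y_i\le L\quad\text{for all }0\le j<h,\tag{17}$$

for a number $L=O(Hd\iota)$ with $L\ge1$.

Lemma 5(a) also gives $\|\phi_{i,j}\|/\omega_{i,j}\le\sqrt d+T$, and so $\|\hat w_j\|\le T(\sqrt d+T)$. Each $V_j$ thus belongs to a fixed class of $[0,1]$-valued functions, described by $O(Hd\iota)$ vectors of at most this norm and as many positive semidefinite matrices of norm at most 1. For $\varepsilon=1/(T(\sqrt d+T))$, discretizing these parameters gives an $\varepsilon$-net in the supremum norm of log-size $O(Hd^3\iota^2)$.

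For $V$ in this net and $f$ in an $\varepsilon$-net of the unit ball, consider

$$X_i=\operatorname{clip}_{[-1,1]}\Big(\frac{\langle f,\phi_{i,j}\rangle}{\omega_{i,j}}\Big)\,\xi_i(V),\qquad\xi_i(V)=V(s_{i,j+1})-P_jV(s_{i,j},a_{i,j}).$$

These are martingale differences bounded by 1, with conditional variance at most $P_jV(s_{i,j},a_{i,j})$. Apply (4) with $a=1/(6L)$, and take a union bound over the nets and $j$. Passing to arbitrary $V$ and $f$ changes the resulting inequality by at most 4.

If $\|f\|_{M_j}\le1$ for the current $M_j$, then $\|f\|\le1$ and $|\langle f,\phi_{i,j}\rangle|\le\omega_{i,j}$ for all past $i$, so the clipping is inactive. Taking the supremum over such $f$ shows that, with probability at least $1-\delta/2$, at all times and for all $j$ and $V$,

$$\Big\|\sum_i\frac{\phi_{i,j}\,\xi_i(V)}{\omega_{i,j}}\Big\|_{M_j^{-1}}\le\frac1{6L}\sum_iP_jV(s_{i,j},a_{i,j})+O(LHd^3\iota^2).\tag{18}$$

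**Validity of the bonus.** On these two events, we claim that every update satisfies

$$\Big\|\hat w_j-\int V_{j+1}\,d\mu_j\Big\|_{M_j}\le b\quad\text{for all }j<h.\tag{19}$$

Suppose that (19) holds at all updates before episode $i$, and let $Q_{i,j}$ and $V_{i,j}$ be the functions used in that episode. By the determinant rule, each current matrix is at most twice its value at the last update. Hence

$$Q_{i,j}(s_{i,j},a_{i,j})\le P_jV_{i,j+1}(s_{i,j},a_{i,j})+3b\,\omega_{i,j}\quad\text{for }j<h,$$

and $Q_{i,h}(s_{i,h},a_{i,h})\le2\|\phi_{i,h}\|^2_{\Lambda^{-1}}$. Along the episode, $Q_{i,j}=V_{i,j}+g_j$. Unrolling gives

$$P_jV_{i,j+1}(s_{i,j},a_{i,j})\le3b\,\mathbb E_{i,j}Y_i,\qquad\mathbb E_{i,0}V_{i,1}(s_{i,1})+g(\pi_i)\le3b\,\mathbb E_{i,0}Y_i.\tag{20}$$

At the next update, the new $V_{j+1}$ is below all earlier ones. By (17) and (20), the sum on the right of (18) is then at most $3bL$. Adding the ridge bias, the left side of (19) is at most

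$$b/2+O(H^2d^4\iota^3)+2\sqrt d.$$

The hidden constant depends on $C$ only through $\ln C$, so this is at most $b$ for large $C$. This proves (19) by induction.

**Conclusion.** Let $G=3bL=O(d^5H^3\iota^4)$. Summing (20) gives

$$\sum_{i\le N}\big(\mathbb E_{i,0}V_{i,1}(s_{i,1})+g(\pi_i)\big)\le G.\tag{21}$$

Since $V_{i,1}\ge0$, the first assertion of the lemma follows.

By (19) and monotonicity, $Q_{i,j}\ge P_jV_{i,j+1}$ for $j<h$. Also $Q_{i,h}\ge\|\phi\|^2_{\Lambda^{-1}}$ for the matrix $\Lambda$ after $N$ episodes. Unrolling along any policy $\pi$ gives

$$\mathbb E_{i,0}V_{i,1}(s_{i,1})\ge\mathbb E_\pi\|\phi_h\|^2_{\Lambda^{-1}}-g(\pi).$$

Averaging over $i\le N$ and using (21) proves the second assertion. ∎

## C Proof of Theorem 11

Let $J(\theta)=\sup_{x\in K}\langle\theta,x\rangle$. Let $\mathcal U(\theta)\subseteq\mathcal R$ be the range of $\Sigma^{\pi^\star}$, which contains $x_\star$. We write $\mathsf P_{\mathcal U}$ for an orthogonal projection. Constants in this proof may depend on the instance.

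**Step 1: sphere-enclosedness.** Alexandrov's theorem [7] says that a finite convex function has a second-order Taylor expansion at almost every point. Since $J$ is also Lipschitz, for almost every $\theta$ it is differentiable at $\theta$ and there is $C>0$ with

$$J(\theta+v)\le J(\theta)+\langle v,x_\star\rangle+C\|v\|^2\quad\text{for all }v.$$

Using $J(\theta+v)\ge\langle\theta+v,x^\pi\rangle$ with $v=(x^\pi-x_\star)/(2C)$ gives

$$\|x^\pi-x_\star\|^2\le4C\Delta(\pi).\tag{22}$$

**Step 2: $\mathcal U$ takes countably many values at points of differentiability.** At such a point $\theta$, all optimal policies have the same $x^\pi$. It follows that, almost surely under $\pi^\star$, all optimal actions at $s_h$ share one feature vector. Otherwise, on a set of positive probability we could switch to optimal actions that move one coordinate of $\phi_h$ in a fixed direction, which would change $x^\pi$.

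Let $\theta'\to\theta$. The optimal action values converge uniformly and there are finitely many actions. So at each state with a unique optimal feature vector, the optimal policy for $\theta'$ eventually selects that vector. Transitions depend only on the features. By dominated convergence, the two feature sequences can therefore be coupled to agree on an event $E$ whose probability tends to 1.

The matrix $\operatorname{diag}(\mathbb E[\phi_h\phi_h^\top1_E])_h$ has its range inside both $\mathcal U(\theta)$ and $\mathcal U(\theta')$. It converges to $\Sigma^{\pi^\star}$, so its range eventually equals $\mathcal U(\theta)$. Thus $\mathcal U(\theta)\subseteq\mathcal U(\theta')$ for all $\theta'$ near $\theta$.

In particular, $\mathcal U$ is locally constant on the set of differentiability points at which it has a given dimension. By separability, it takes countably many values.

**Step 3: a corner in the unobserved directions.** Fix one such value $\mathcal U$. The function $J_{\mathcal U}(\theta)=\sup_{x\in K\cap\mathcal U}\langle\theta,x\rangle$ is constant along $\mathcal U^\perp$. Hence the closed set $\{J\le J_{\mathcal U}\}$ has convex sections parallel to $\mathcal U^\perp$. It contains every $\theta$ with $\mathcal U(\theta)=\mathcal U$.

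The boundary of a convex set is null. By Fubini's theorem, almost every such $\theta$ is interior to its section. For these $\theta$, there is $a>0$ such that $J(\theta+v)\le J(\theta)$ for all $v\in\mathcal U^\perp$ with $\|v\|\le a$. Therefore

$$a\,\|\mathsf P_{\mathcal U^\perp}(x^\pi-x_\star)\|\le\Delta(\pi)\quad\text{for all }\pi.\tag{23}$$

By Step 2, this holds with $\mathcal U=\mathcal U(\theta)$ for almost every $\theta$.

**Step 4: the witness.** Let $\Delta_{\max}\ge1$ bound all suboptimalities. Given $\rho$ and $t$, put $\eta=\rho/t$. Let $\pi^\circ$ play $\bar\pi$ with probability $\min\{1/2,\eta/\Delta_{\max}\}$, and $\pi^\star$ otherwise. Then $\pi^\circ\in\Pi(\eta)$. For some $c>0$ independent of $\rho,t,T$, the matrix $\Gamma=\Gamma_t^{\pi^\circ}$ dominates both $ct\,\mathsf P_{\mathcal U}$ and $c\min\{t,\rho\}\mathsf P_{\mathcal R}$.

For $\pi\in\Pi(\eta)$, split $y=x^\pi-x_\star\in\mathcal R$ along $\mathcal U$ and $\mathcal U^\perp$. Then (22) and (23) give

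$$\|y\|_{\Gamma^{-1}}\le\frac{2\|y\|}{\sqrt{ct}}+\frac{\|\mathsf P_{\mathcal U^\perp}y\|}{\sqrt{c\rho}}\le\frac{4\sqrt C+1/a}{\sqrt{c\rho}}\,\eta.$$

This is at most $\eta$ for all $t$ and $T$ once $\rho$ is large enough. ∎

## D Proof of Theorem 12

**A bound in terms of action gaps.** Let $1\le\rho<\rho_T$, and take $t,\eta,v,\pi'$ from Lemma 4. Expectations over trajectories are under $\pi'$ unless indicated.

Let $q_h$ be the action-value function of $\pi^\star$ for the reward vector $v$. Then $q_h=\langle w_h,\phi\rangle$, where

$$w_h=v_h+\int q_{h+1}(s,\pi^\star_{h+1}(s))\,d\mu_h(s).$$

Since $\|v\|^2\le T$, we have $|q_h|\le\sqrt{HT}$ and $\|w_h\|^2\le9dHT$. Define

$$\mathrm{gap}_h=\max_aQ_h^\star(s_h,a)-Q_h^\star(s_h,a_h),\qquad Z_h=q_h(s_h,a_h)-q_h(s_h,\pi_h^\star(s_h)).$$

Telescoping gives $\sum_h\mathbb E\,\mathrm{gap}_h=\Delta(\pi')\le\eta$ and $\sum_h\mathbb EZ_h=\langle v,x^{\pi'}-x_\star\rangle>\eta$.

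A policy that follows $\pi'$ and switches to $\pi^\star$ at a fixed step still belongs to $\Pi(\eta)$. Jensen's inequality and (3) therefore give

$$\mathbb Eq_h(s_h,a_h)^2\le\frac{2dH^2}t,\qquad\mathbb Eq_h(s_h,\pi^\star_h(s_h))^2\le\frac{2dH^2}t,\qquad\mathbb EZ_h^2\le\frac{8dH^2}t.\tag{24}$$

Let $\varepsilon_0$ be a power of two in $[1/(2HT),1/(HT)]$, so that $H\varepsilon_0\le\eta$. By Cauchy–Schwarz,

$$\eta^2<2\eta\sum_h\mathbb E\frac{Z_h^2}{\max\{\mathrm{gap}_h,\varepsilon_0\}}.\tag{25}$$

Since $Z_h=0$ when $a_h=\pi^\star_h(s_h)$, (24) and (25) already give the bound $\rho_T\le16dH^3/\Delta_{\min}$ stated in Section 4.2.

**Applying the maximal inequality.** Fix $(h,a)$ and all offsets except $z_{h,a}$. The threshold

$$\tau_{h,a}(s)=z_{h,a}+\max_{a'\ne a}Q_h^\star(s,a')-Q_h^\star(s,a)$$

does not depend on $z_{h,a}$. If $\tau_{h,a}(s)<z_{h,a}$, then $\pi_h^\star(s)=a$.

With $L=9dHT^2$, let $\mathcal F_{h,a}$ consist of the functions

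$$F(\zeta)=1+L\,\mathbb E_\pi\big[\langle w,\phi(s_h,a)\rangle^2\,1\{\tau_{h,a}(s_h)<\zeta\}\big],$$

over all policies $\pi$ and all $\|w\|\le1$. These functions are nondecreasing with values in $[1,L+1]$, and the family does not depend on $z_{h,a}$. The law of $s_h$ is fixed for $h=1$ and linear in $\mathbb E_\pi\phi_{h-1}$ for $h>1$. So the family spans a space of dimension at most $d^3+1$.

Let $\kappa_{h,a}$ be the infimum of the $\kappa\ge1$ such that

$$F(z_{h,a}+\varepsilon)\le(1+\kappa\varepsilon)F(z_{h,a}-\varepsilon)\tag{26}$$

for all $F\in\mathcal F_{h,a}$ and all powers of two $\varepsilon\le1/\kappa$. This property is preserved when $\kappa$ increases. By continuity in $w$ and $\mathbb E_\pi\phi_{h-1}$, it can be checked on a countable subfamily, so $\kappa_{h,a}$ is measurable.

Lemma 13 gives $\mathbb P_z(\kappa_{h,a}>\kappa)=O(d^3\iota/(\sigma\kappa))$ for $\kappa\ge1$. Integrating,

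$$\mathbb E_z\min\{\kappa_{h,a},T\}=O(d^3\iota^2/\sigma).\tag{27}$$

**Combining the bounds.** Let $\kappa_h=2\max_a\kappa_{h,a}$, and let $\varepsilon\le1/(2\kappa_h)$ be a power of two. Apply (26) with radius $2\varepsilon$, the policy $\pi'$, and $w=w_h/\sqrt{9dHT}$. This gives

$$\mathbb E\big[q_h(s_h,a)^21\{|\tau_{h,a}(s_h)-z_{h,a}|\le\varepsilon\}\big]\le2\kappa_h\varepsilon\Big(\frac1T+\mathbb E\big[q_h(s_h,a)^21\{\pi_h^\star(s_h)=a\}\big]\Big).$$

If $a_h\ne\pi_h^\star(s_h)$ and $\mathrm{gap}_h\le\varepsilon$, the indicator on the left equals 1 for both $a=a_h$ and $a=\pi^\star_h(s_h)$. Summing over $a$, and using (24) and $A\le d$, we obtain

$$\mathbb E\big[Z_h^2\,1\{\mathrm{gap}_h\le\varepsilon\}\big]\le\frac{16\,\kappa_h\varepsilon\,dH^2}t.\tag{28}$$

For $\varepsilon>1/(2\kappa_h)$, (28) follows directly from (24).

Now $1/\max\{\mathrm{gap}_h,\varepsilon_0\}\le\sum_\varepsilon(2/\varepsilon)1\{\mathrm{gap}_h\le\varepsilon\}$, where the sum runs over the $O(\iota)$ powers of two in $[\varepsilon_0,4H]$. Substituting (28) into (25) gives $\rho=t\eta=O(dH^2\iota\sum_h\kappa_h)$. This holds for every $1\le\rho<\rho_T$, and $\rho_T\le H\sqrt{8dT}$ by Lemma 4. Hence

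$$\rho_T=O\Big(dH^2\iota\sum_{h,a}\min\{\kappa_{h,a},T\}\Big).$$

Taking expectations and using (27) gives $\mathbb E_z\rho_T=O(Ad^4H^3\iota^3/\sigma)$. The regret bound follows from Theorem 7. ∎
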